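# Cross-Validated Least-Squares Two-Sample Test: Minimax Optimality by Shrinking to the Null

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least-squares two-sample test chooses its kernel width and regularization parameter by cross-validating an estimation loss. Such tuning is usually considered unsuitable for testing, since optimal tests use much narrower kernels than optimal estimators. We show that it is minimax optimal if the regularizer shrinks the density ratio toward one and the cross-validation score itself serves as the statistic. With Gaussian kernels, the resulting test attains the adaptive separation rate $(\sqrt{\log\log n}/n)^{2s/(4s+d)}$ for every smoothness $s>0$ and dimension $d$. It also has a closed-form p-value that is valid in finite samples. For the usual regularizer, which shrinks toward zero, we determine the exact exponent of the closed-form test against a uniform reference when $s>d/4$. It is $\max\{s/(2s+d),\,3s/(8s+d)\}$, which is strictly suboptimal.

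**Keywords**

two-sample test, cross-validation, density ratio estimation, Pearson divergence, adaptive minimax testing.

## 1 Introduction

The power of a kernel two-sample test depends heavily on its tuning parameters. We ask whether ordinary cross-validation can choose them optimally.

### 1.1 Motivation

The *least-squares two-sample test* (LSTT; Sugiyama et al., 2011) fits the ratio of two densities by *unconstrained least-squares importance fitting* (uLSIF; Kanamori et al., 2009). The fit gives an estimate of the Pearson divergence, which is calibrated by permutation. One argument made for this design is that the kernel width $\sigma$ and the regularization parameter $\lambda$ can both be cross-validated. The accompanying theory, however, does not address power.

There is a standard reason to doubt that argument. For smoothness $s$ in dimension $d$, the best width for estimation is $n^{-1/(2s+d)}$, and the $L_2$ error is then $n^{-s/(2s+d)}$. The best width for testing is $n^{-2/(4s+d)}$, and differences as small as $n^{-2s/(4s+d)}$ are then detected (Li & Yuan, 2024). The hardest detectable differences are thus too small to estimate, and a criterion aimed at estimation would seem bound to miss them. For related concerns in regression, see Gao and Gijbels (2008) and Hong and Lee (2013).

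### 1.2 Methods of Tuning Kernel Tests

Existing adaptive tests standardize or calibrate one statistic per scale and then combine the scales. Adaptation must replace $n$ by $n/\sqrt{\log\log n}$ in the rate (Spokoiny, 1996; Ingster, 2000); see Butucea and Tribouley (2006) for wavelet two-sample tests. The guarantees of Kim et al. (2022), Schrab et al. (2023), Hagrass et al. (2024), and Hagrass and Sriperumbudur (2026) have $\log\log n$ in place of its square root. English et al. (2026) obtain the square root at exact level, for compactly supported densities and $s>3d/4$.

A second line of work tests with a fitted function. Kim et al. (2019) bound power through the estimation error of the fit. Shekhar et al. (2022) and Gerber et al. (2023) reach the testing rate with hold-out statistics whose resolution is set from known smoothness.

Two works are closest to ours. Kübler et al. (2022) show that the squared loss of a fixed function, after the best affine rescaling, is a decreasing function of its signal-to-noise ratio. This is the population form of the mechanism we use. Li (2025) cross-validates a width and a ridge parameter in specification tests, keeping the ridge parameter bounded away from zero, and studies fixed and $n^{-1/2}$-local alternatives. We know of no earlier proof that cross-validating an estimation loss attains the nonparametric testing rate.

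### 1.3 Contributions

The answer depends on the function toward which the fit is shrunk. The table gives the exponent $\nu$ of the smallest detectable $L_2$ distance $n^{-\nu}$. The first two rows refer to the setting of Theorem 4.

| Cross-validated parameters | Ratio shrunk toward | Exponent $\nu$ |
|---|---|---|
| $\sigma$ only | $0$ | $s/(2s+d)$ |
| $\sigma$ and $\lambda$ | $0$, as in LSTT | $\max\{s/(2s+d),\ 3s/(8s+d)\}$ |
| $\sigma$ and $\lambda$ | $1$ | $2s/(4s+d)$, optimal |

The last row holds for all $s>0$, with the optimal factor $\sqrt{\log\log n}$. It needs no condition on the support or on the ratio of the sample sizes. We derive it from a power bound for arbitrary distributions and bounded kernels.

### 1.4 Organization of This Paper

Section 2 defines the estimators and the cross-validation score. Section 3 gives the test and its optimality. Section 4 treats the original regularizer, and Section 5 concludes. All proofs are in the appendices.

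## 2 Density Ratio Estimation

This section fixes notation and describes the two versions of uLSIF that we compare.

### 2.1 Formulation

We observe independent samples

$$\mathcal X=\{x_i\}_{i=1}^n\overset{i.i.d.}{\sim}P,\qquad \mathcal X'=\{x'_j\}_{j=1}^{n'}\overset{i.i.d.}{\sim}P',$$

and we test $P=P'$. Put $\bar n:=\min(n,n')$ and $Pf:=\int f\,\mathrm dP$.

A *kernel* is a measurable positive semi-definite $K$ with $K(x,x)\le1$ whose reproducing kernel Hilbert space $\mathcal H$ is separable. We write $K_x:=K(x,\cdot)$. The *maximum mean discrepancy* (Gretton et al., 2012) is

$$\mathrm{MMD}_K:=\Big\|\int K_x\,\mathrm d(P-P')(x)\Big\|_{\mathcal H}.$$

### 2.2 Two Regularizers

Let $\widehat P,\widehat P'$ be the empirical distributions of a training set. The uLSIF loss of a candidate ratio $r$ is $\widehat J(r):=\frac12\widehat P'r^2-\widehat Pr$.

The *zero-centered* estimator is $\widehat r=b+f$, where $(b,f)\in\mathbb R\times\mathcal H$ minimizes

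$$\widehat J(b+f)+\tfrac\lambda2\big(b^2+\|f\|_{\mathcal H}^2\big).\tag{1}$$

This is the estimator analyzed in Appendix A of Sugiyama et al. (2011), with a constant basis function added to $K$. Their implementation penalizes the Euclidean norm of the expansion coefficients instead, a variant we do not study.

The *null-centered* estimator is $\widehat r=1+f$, where $f\in\mathcal H$ minimizes

$$\widehat J(1+f)+\tfrac\lambda2\|f\|_{\mathcal H}^2.\tag{2}$$

Each estimator is computed by solving one linear system. As $\lambda\to\infty$, the first tends to $0$ and the second tends to $1$, the ratio under the null hypothesis.

### 2.3 The Cross-Validation Score

Fix $M\ge2$ dividing $n$ and $n'$, and cut the samples into equal consecutive folds $\mathcal X_m,\mathcal X'_m$, $m=1,\dots,M$. Let $\Theta$ be a finite list of candidates $\theta=(K,\lambda)$. Throughout, each listed kernel is paired with every power of two $\lambda\in[1/\bar n,\bar n]$ unless stated otherwise.

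Fit $\widehat r_m$ without fold $m$ and clip it to $[0,2]$. Equivalently, put $g_m:=[\widehat r_m-1]$, where $[t]:=\max\{-1,\min(t,1)\}$. Define

$$S_m(\theta):=\frac1{|\mathcal X_m|}\sum_{x\in\mathcal X_m}g_m(x)-\frac1{|\mathcal X'_m|}\sum_{x'\in\mathcal X'_m}\Big(g_m(x')+\frac{g_m(x')^2}2\Big),\tag{3}$$

$$S(\theta):=\frac1M\sum_{m=1}^MS_m(\theta),\qquad S^*:=\max_{\theta\in\Theta}S(\theta).$$

The cross-validated uLSIF loss of the clipped fit is $-S(\theta)-\frac12$, so maximizing $S$ is ordinary cross-validation. Ties are broken by a fixed order. The score is also a hold-out version of the divergence estimator $\widehat{\mathrm{PE}}''$ proposed for future study by Sugiyama et al. (2011).

## 3 Cross-Validated Two-Sample Test

We take $S^*$ as the test statistic. We first calibrate it and then study its power.

### 3.1 Calibration with Finite Samples

Let $p_{\rm perm}$ be the fraction of permutations of the pooled sample for which the recomputed $S^*$ is at least the observed one. Define the *closed-form p-value*

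$$p_{\rm cf}:=|\Theta|\exp\Big(-\frac{\bar nS^*}{5M}\Big).$$

**Theorem 1.** *For either estimator and every dataset, $p_{\rm perm}\le p_{\rm cf}$. Hence, if $P=P'$, then for all $\alpha\in(0,1)$,*

$$\mathrm{Prob}(p_{\rm cf}\le\alpha)\le\mathrm{Prob}(p_{\rm perm}\le\alpha)\le\alpha.$$

The proof is in Appendix A. Averaging exponential bounds over folds is familiar from universal inference (Wasserman et al., 2020), and related bounds underlie testing by betting (Podkopaev & Ramdas, 2023).

The *closed-form test* rejects when $p_{\rm cf}\le\alpha$, that is, when

$$S^*\ge 5ML/\bar n,\qquad L:=\log(|\Theta|/\alpha).$$

It needs only one run of cross-validation. It is conservative, and the permutation test inherits each of its power guarantees.

### 3.2 Power for General Kernels

For a kernel $K$ and $Q:=P+P'$, put

$$a:=\sup_{\|f\|_{\mathcal H}\le1}Qf^2,\qquad v^2:=\iint K^2\,\mathrm dQ\,\mathrm dQ.$$

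**Theorem 2.** *Let $\beta\in(0,1)$ and $\Lambda:=6000ML/\beta^2$. Suppose that some kernel in the list satisfies*

$$\mathrm{MMD}_K^2\ \ge\ \max\Big\{\frac{v\sqrt\Lambda}{\bar n},\ \frac{a\Lambda}{\bar n},\ \Big(\frac{a\Lambda^2}{\bar n^4}\Big)^{1/3}\Big\}>0.\tag{4}$$

*Then the closed-form test with the null-centered estimator has power at least $1-\beta$.*

The proof is in Appendix B. The first two terms in (4) have the form of the usual bound on the upper $e^{-L}$ quantile of a Gaussian quadratic form, such as the null limit of the MMD statistic. Cross-validation thus acts as if it had standardized the MMD of every listed kernel, although it never estimates $a$ or $v$. The sample space is arbitrary, so string and tree kernels are covered.

### 3.3 Power against Smooth Alternatives

Fix $R\ge2$. Let $\mathcal F_s$ consist of the pairs of densities $p,p'\le R$ on $\mathbb R^d$ whose difference $\delta:=p-p'$ satisfies

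$$\int|\omega|^{2s}|\widehat\delta(\omega)|^2\,\mathrm d\omega\le R^2.$$

Here $\widehat\delta$ is the unitary Fourier transform, and $\|\cdot\|$ will denote the $L_2$ norm.

We use either of two kernel families:

- the *Gaussian kernels* $\exp(-|x-y|^2/(2\sigma^2))$;
- the *box kernels*, equal to $1$ if $x$ and $y$ share a cell of the grid $\sigma\mathbb Z^d$ and to $0$ otherwise.

The list $\Theta_\kappa$ contains the widths $\sigma=1,\frac12,\frac14,\dots$ with $\sigma^{-d}\le\bar n^\kappa$.

**Theorem 3.** *Let $s>0$, $\kappa\ge2d/(4s+d)$, and $\Theta\supseteq\Theta_\kappa$. There is $C=C(s,d,R,M,\beta)$ such that the closed-form test with the null-centered estimator has power at least $1-\beta$ against every pair in $\mathcal F_s$ with*

$$\|\delta\|^2\ge C\Big\{\Big(\frac{\sqrt L}{\bar n}\Big)^{4s/(4s+d)}+\frac L{\bar n}\Big\}.$$

The proof is in Appendix C. The single list $\Theta_2$ works for all $s>0$ and has $O(\log^2\bar n)$ members. For fixed $\alpha$ it gives the separation rate

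$$\big(\sqrt{\log\log\bar n}\,/\,\bar n\big)^{2s/(4s+d)}.$$

No test improves on this order uniformly over an interval of $s$. Appendix C recalls the argument.

### 3.4 An Informal Explanation

The following calculation is heuristic and is not used in the proofs. Take a box kernel with $D$ equally likely cells, and a difference of size $\rho$ that these cells resolve. The regularizer multiplies the raw estimate of $r-1$ by about $w=1/(1+\lambda D)$. Up to constants, the expected score is

$$w\rho^2-w^2D/n.\tag{5}$$

At $w=1$ this is positive only if $\rho^2\gtrsim D/n$, the estimation threshold. Below that threshold, maximizing over $w$ gives $n^{-1}(n\rho^2/\sqrt D)^2$. The bracket is the signal-to-noise ratio of the chi-square test, and $1/n$ is the scale of the score under the null hypothesis. The search over $\lambda$ therefore performs the standardization that adaptive tests usually perform explicitly. The winning fit is a poor estimate of the ratio, but it is significantly better than the constant $1$.

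## 4 Choice of the Center of Regularization

The zero-centered estimator also shrinks the constant, which subtracts about $\lambda^2$ from (5). This makes strong shrinkage expensive and changes the rate.

Let $\mathcal U_s\subset\mathcal F_s$ consist of the pairs in which $P'$ is uniform on $[0,1]^d$, $\delta$ vanishes outside this cube, and $|\delta|\le1$. Put

$$\nu_0:=\max\Big\{\frac s{2s+d},\ \frac{3s}{8s+d}\Big\}.$$

**Theorem 4.** *Let $n=n'\to\infty$, with $M$, $\alpha$, $s>d/4$, and $2d/(4s+d)\le\kappa<1$ fixed. Use the zero-centered estimator and the list $\Theta_\kappa$ of Gaussian or box kernels.*

*(a) If $\nu<\nu_0$, the power of the closed-form test tends to one uniformly over the pairs in $\mathcal U_s$ with $\|\delta\|\ge n^{-\nu}$.*

*(b) If $\nu>\nu_0$, there are pairs in $\mathcal U_s$ with $\|\delta\|\ge n^{-\nu}$ for which the following hold.*

- *(i) For every fixed $\eta'>0$, cross-validation selects $\sigma\ge n^{-\eta'}$ with probability tending to one.*
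- *(ii) The closed-form test has power at most $\alpha+o(1)$.*
- *(iii) For box kernels, take any statistic determined by the selected $(\sigma,\lambda)$ and by the cells of that width in which the observations fall. Its level-$\alpha$ permutation test, with cross-validation repeated for each permutation, has power at most $\alpha+o(1)$.*

*Statements (i) and (iii) hold with or without clipping. If only the smallest $\lambda$ is kept in the list, the theorem holds with $\nu_0=s/(2s+d)$.*

The proof is in Appendix D. The list contains the width that is optimal for testing, yet $\nu_0<2s/(4s+d)$. By Theorems 3 and 4, there are alternatives for which replacing (1) by (2), and changing nothing else, raises the limiting power from at most $\alpha$ to one.

For $s\ge d$, tuning $\lambda$ in (1) does not improve the estimation exponent at all. For $d/4<s<d$, it closes part of the gap. Part (iii) covers the refitted Pearson divergence statistic of LSTT, so the loss is not caused by our statistic or by conservative calibration.

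## 5 Conclusions

Cross-validating the least-squares loss over a kernel width and a regularization parameter gives an adaptive minimax two-sample test when the fit is shrunk toward the null hypothesis. Shrinking toward zero loses a power of the sample size, with a change of regime at $s=d$.

Three limitations remain. For Gaussian kernels with permutation calibration, Theorem 4 identifies the selected width but does not bound the power. We have not analyzed the refitted statistic under the null-centered regularizer. Finally, the constants are not optimized and we report no experiments; at moderate sample sizes, $p_{\rm perm}$ should be preferred to $p_{\rm cf}$.

## A Proof of Theorem 1

Fix the pooled data and permute it uniformly at random. Put $k:=\bar n/M$. We claim that, for every $m$ and $\theta$,

$$\mathrm E\exp\big(kS_m(\theta)/5\big)\le1.\tag{6}$$

The score (3) is the average of the scores computed from $k$ positions in $\mathcal X_m$ and $k$ positions in $\mathcal X'_m$, over all choices of positions. By Jensen's inequality it suffices to treat one choice. Match these positions into $k$ pairs, and condition on everything except the order within each pair. Then $g_m$ is fixed and the $k$ orders are independent and uniform.

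Suppose $g_m$ takes the values $y,z\in[-1,1]$ on one pair, and put $u=y+z$, $t=y-z$. The pair contributes $y-z-z^2/2$ or $z-y-y^2/2$ to $k$ times the score. Its contribution is therefore

$$Y=-\frac{u^2+t^2}8\pm t\Big(1+\frac u4\Big)$$

with a fair sign. Since $|t|\le2$,

$$t^2(1+u/4)^2\le(|t|+|u|/2)^2\le\tfrac54(u^2+t^2).$$

The inequality $\cosh x\le e^{x^2/2}$ now gives $\mathrm Ee^{Y/5}\le1$. Multiplying over the pairs proves (6).

Jensen's inequality over the folds and a sum over $\Theta$ give $\mathrm E\exp(kS^*/5)\le|\Theta|$. Markov's inequality at the observed value yields $p_{\rm perm}\le p_{\rm cf}$. The validity of $p_{\rm perm}$ follows from exchangeability. □

## B Proof of Theorem 2

Note that $L\ge1$, because $|\Theta|\ge3$. Inner products and norms in this appendix are those of $\mathcal H$. Put

$$\mu:=\int K_x\,\mathrm d(P-P'),\qquad\gamma:=\|\mu\|^2,\qquad T:=\int K_x\otimes K_x\,\mathrm dQ.$$

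Then $\|T\|=a$ and $\operatorname{tr}T^2=v^2$. We have $\gamma\le4$, and $\gamma\le2a$ by the Cauchy–Schwarz inequality.

**Step 1. Choosing $\lambda$.** Let

$$\lambda_*:=a+\frac{v^2}{\bar n\gamma}+\frac{\sqrt{a/\gamma}}{\bar n},\qquad\epsilon:=\frac{\beta^2}{100}.$$

By (4), each term of $\lambda_*$ is at most $\bar n\gamma/\Lambda$. Choose a power of two with

$$\frac{\bar n\gamma}{20ML}\le\lambda\le\frac{\bar n\gamma}{10ML}.\tag{7}$$

Then $\lambda_*\le\epsilon\lambda$. Since $\lambda_*\ge1/(\sqrt2\,\bar n)$ and $\gamma\le4$, this $\lambda$ is in the list. By (7), the test rejects whenever $S(K,\lambda)\ge\gamma/(2\lambda)$.

**Step 2. Moments of the training sample.** Fix a fold. Both training samples have size at least $\bar n/2$. Put

$$\Delta:=\int K_x\,\mathrm d(\widehat P-\widehat P'),\qquad\widehat T:=\int K_x\otimes K_x\,\mathrm d\widehat P'.$$

The minimizer of (2) is $f=(\widehat T+\lambda)^{-1}\Delta$. Since $\mathrm E\Delta=\mu$ and $\operatorname{Cov}\Delta\preceq2T/\bar n$,

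$$\mathrm E\langle\Delta,T\Delta\rangle\le a\gamma+\frac{2v^2}{\bar n}\le2\gamma\lambda_*,\qquad\mathrm E\langle\mu,\Delta-\mu\rangle^2\le\frac{2a\gamma}{\bar n},\qquad\mathrm E\langle\mu,\widehat T\mu\rangle\le a\gamma.$$

Let $B:=\langle\Delta,\widehat T\Delta\rangle$. Then $\mathrm EB=\mathrm E\Delta(x')^2$ for any training point $x'$ from $\mathcal X'$. Replacing $x'$ inside $\Delta$ by an independent copy changes the function $\Delta$ by at most $4/\bar n$ everywhere. Hence

$$\mathrm EB\le4\gamma\lambda_*+32/\bar n^2,\qquad a\,\mathrm EB\le36\gamma\lambda_*^2.$$

**Step 3. Bounding the fit.** Write $\lambda f=\Delta-e$, where $e:=\widehat T(\widehat T+\lambda)^{-1}\Delta$. The spectral theorem gives

$$\|e\|^2\le\frac B{4\lambda},\qquad|\langle\mu,e\rangle|\le\frac{\sqrt{\langle\mu,\widehat T\mu\rangle B}}\lambda.$$

By (7), $a/(\bar n\gamma)\le\epsilon/20$. Step 2 therefore yields

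$$\mathrm E\Big|(P-P')f-\frac\gamma\lambda\Big|\le\frac{\sqrt{2a\gamma/\bar n}}\lambda+\frac{6\gamma\lambda_*}{\lambda^2}\le\Big(\sqrt{\frac\epsilon{10}}+6\epsilon\Big)\frac\gamma\lambda,\tag{8}$$

$$\mathrm E\,Qf^2\le\frac2{\lambda^2}\Big(2\gamma\lambda_*+\frac{9\gamma\lambda_*^2}\lambda\Big)\le22\epsilon\frac\gamma\lambda.\tag{9}$$

**Step 4. Bounding the score.** We have $|[f]|\le|f|$ and $|f-[f]|\le f^2/4$. Given the training sample, $S_m$ thus has mean at least $(P-P')f-\frac34Qf^2$ and variance at most $\frac94(M/\bar n)Qf^2$. Also, $M/\bar n\le\gamma/(10\lambda)$ by (7). Combining these facts with (8) and (9),

$$\mathrm E\Big(\frac\gamma\lambda-S_m\Big)_+\le\big(2.55\sqrt\epsilon+22.5\,\epsilon\big)\frac\gamma\lambda\le\frac\beta2\cdot\frac\gamma\lambda.$$

By convexity, the same bound holds for $S(K,\lambda)$. Markov's inequality gives $\mathrm{Prob}\{S(K,\lambda)<\gamma/(2\lambda)\}\le\beta$. □

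## C Proof of Theorem 3

From here on, $D:=\sigma^{-d}$, and $c,C$ denote positive constants that may change between occurrences.

**Lemma 1.** *For both kernel families and every pair in $\mathcal F_s$, we have $a\le C/D$ and $v^2\le C/D$. If $\|\delta\|\ge3R\sigma^s$, then $\mathrm{MMD}_K^2\ge c\|\delta\|^2/D$.*

*Proof.* We have $0\le K\le1$ and $\int K(x,y)\,\mathrm dQ(y)\le C/D$. This bounds $v^2$ directly, and it bounds $a$ by Schur's test.

Split $\delta=\delta_1+\delta_2$ into frequencies below and above $1/\sigma$. Then $\|\delta_2\|\le R\sigma^s\le\|\delta\|/3$. For the Gaussian kernel,

$$\mathrm{MMD}_K^2=(2\pi\sigma^2)^{d/2}\int e^{-\sigma^2|\omega|^2/2}|\widehat\delta|^2\,\mathrm d\omega\ge c\|\delta_1\|^2/D.$$

For the box kernel, $\mathrm{MMD}_K^2=\|\Pi\delta\|^2/D$, where $\Pi$ averages over cells. The Poincaré inequality on each cell gives

$$\|\delta-\Pi\delta\|\le\frac\sigma\pi\|\nabla\delta_1\|+\|\delta_2\|\le\frac23\|\delta\|.\qquad\square$$

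*Proof of Theorem 3.* Put $y:=\sqrt L/\bar n$. Since $\|\delta\|^2\le2R$, the hypothesis with $C\ge2R$ forces $y\le1$. Let $\sigma$ be the smallest power of two that is at least $y^{2/(4s+d)}$. Then $\sigma\le1$ and $D\le\bar n^\kappa$, so this width is in the list.

By Lemma 1, condition (4) holds once

$$\|\delta\|^2\ge C\max\big\{\sigma^{2s},\ y\sqrt D,\ L/\bar n,\ (y\sqrt D)^{4/3}\big\}.$$

We have $y\sqrt D\le y^{4s/(4s+d)}\le1$ and $\sigma^{2s}\le4^sy^{4s/(4s+d)}$. Theorem 2 completes the proof. □

**Optimality of the rate.** For completeness we recall the argument of Ingster (2000), taking $n=\bar n$. Fix $0<s_-<s_+$ and put $y:=\sqrt{\log\log n}/n$. There are $J\asymp\log n$ integers $j$ with $2^{-j}=y^{2/(4s_j+d)}$ for some $s_j\in[s_-,s_+]$.

Take a sufficiently smooth, compactly supported orthonormal wavelet system, and choose $D_j\asymp2^{jd}$ wavelets $\psi_{jk}$ of level $j$ inside the unit cube. Let $P'$ be uniform and

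$$\delta=\rho_jD_j^{-1/2}\sum_k\pm\psi_{jk},\qquad\rho_j:=c\,2^{-js_j}=c\,y^{2s_j/(4s_j+d)}.$$

For small $c$, these pairs lie in $\mathcal F_{s_j}$. Let $\ell_j$ be the likelihood ratio against $P=P'$, averaged over the signs. Under $P=P'$, orthogonality gives $\mathrm E\ell_j\ell_{j'}=1$ for $j\ne j'$, and

$$\mathrm E\ell_j^2\le\cosh(n\rho_j^2/D_j)^{D_j}\le\exp\{n^2\rho_j^4/(2D_j)\}\le\sqrt J.$$

Thus $J^{-1}\sum_j\ell_j\to1$ in mean square. Every level-$\alpha$ test therefore has power at most $\alpha+o(1)$ against one of these pairs.

## D Proof of Theorem 4

Here $\|\cdot\|$ and $\|\cdot\|_4$ are Lebesgue norms on the unit cube, and $w:=1/(1+\lambda D)$. We treat two settings together:

- **(I)** the original sample from a pair in $\mathcal U_s$;
- **(II)** any fixed permutation of such a sample, when $|\delta|\le\varrho\le1/2$.

Write $X\prec Y$ if for every $\epsilon>0$ there is $c>0$ such that $\mathrm{Prob}(|X|>n^\epsilon Y)\le n^{-c}$ for large $n$. This is required uniformly over the candidates, permutations, and pairs under consideration. Since $|\Theta|=O(\log^2n)$, such bounds hold simultaneously for all candidates and folds.

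We use the following inequality (Tropp, 2015, Theorem 7.7.1, applied to both signs). It is dimension-free, so it extends to trace-class operators on a separable Hilbert space by finite-dimensional compression.

**Proposition 1.** *Let $Y_i$ be independent, centered, and self-adjoint, with $\|Y_i\|\le U$ and $\sum_i\mathrm EY_i^2\preceq W$. For $t\ge\|W\|^{1/2}+U/3$,*

$$\mathrm{Prob}\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Ut/3}\Big).$$

Fix a candidate and a fold. We work in $\mathcal G:=\mathbb R\oplus\mathcal H$, where $\phi=(b,f)$ represents the function $b+f$. Put $\Phi_x:=(1,K_x)$ and $\mathbf 1:=(1,0)$. Define $\mu,\Delta,\widehat T$ as in Appendix B, with $\Phi_x$ in place of $K_x$. Then $\mathrm E\Delta=t\mu$ with $|t|\le1$, and $t=1$ in setting (I).

In this appendix $T:=\mathrm E\widehat T$. Thus $\langle\phi,T\phi\rangle=\int\phi^2u$ for a density $u$ with values in $[\frac12,2]$, and $u=1$ in setting (I). Put

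$$A:=T+\lambda,\qquad\|\phi\|_A^2:=\langle\phi,A\phi\rangle,\qquad\xi:=\lambda A^{-1}\mathbf 1,$$

$$\Gamma:=\langle\mu,A^{-1}\mu\rangle=\sup_{\phi\ne0}\frac{(\int\delta\phi)^2}{\|\phi\|_A^2},\qquad V^2:=\frac{1+w^2D}n+\|\xi\|^2.$$

The quantity $\Gamma$ measures the signal captured by the fit. The quantity $V^2$ measures the noise together with the bias $\xi$ of the constant.

### Step 1. Deterministic bounds

*Leverage.* Let $N:=\sup_{x\in[0,1)^d}\langle\Phi_x,A^{-1}\Phi_x\rangle$, so that $\phi(x)^2\le N\|\phi\|_A^2$. We claim that

$$N\le\min\{2/\lambda,\ CD\log^{2d}n\}\prec wD.\tag{10}$$

The first bound follows from $\|\Phi_x\|_{\mathcal G}^2\le2$. For box kernels, the second follows from $\phi(x)^2\le D\|\phi\|^2$.

For Gaussian kernels, the $k$-th directional derivatives of $f$ are bounded by $\sigma^{-k}\sqrt{(2k-1)!!}\,\|f\|_{\mathcal H}$. On a cube of side $h$, the error of the Taylor polynomial of degree less than $k$ is therefore at most

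$$(\sqrt{2d}\,h/\sigma)^k\,\|f\|_{\mathcal H}/\sqrt{k!}.\tag{11}$$

For $h=\sigma$, $k=\lceil\log n\rceil$, and large $n$, this is at most $\|f\|_{\mathcal H}/n$. By expansion in Legendre polynomials, the square of such a polynomial is at most $k^{2d}$ times its average over the cube. Hence $\phi(x)^2\le Ck^{2d}(D\|\phi\|^2+n^{-2}\|f\|_{\mathcal H}^2)$. Since $\lambda\ge1/n$, this proves (10).

*Effective dimension.* Let $\tau:=\operatorname{tr}\{(TA^{-1})^2\}$. The eigenvalues $t_i$ of the integral operator of $K$ on $L_2(u)$ satisfy $t_i\le C/D$ and $\sum_it_i^2\asymp1/D$. Passing to the kernel $1+K$ adds a positive rank-one operator. By interlacing,

$$\sum_i\frac{t_i^2}{(t_i+\lambda)^2}\le\tau\le1+\frac C{D\lambda^2}.$$

Together with $\tau\le N$, this gives

$$cw^2D\le\tau\prec1+w^2D.\tag{12}$$

*Signal.* We have $\int\delta\phi=\int\delta f$ and $\|f\|^2\le(C/D)\|f\|_{\mathcal H}^2$. The Cauchy–Schwarz inequality gives the upper bounds below, and the choice $\phi=\mu$ gives the lower bound:

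$$cwD\,\mathrm{MMD}_K^2\le\Gamma\le\min\{Cw\|\delta\|^2,\ n\,\mathrm{MMD}_K^2\}.\tag{13}$$

*Bias.* Since $\|T\|\le2$, we have $\int\xi u=\lambda\langle\mathbf 1,TA^{-1}\mathbf 1\rangle\ge\lambda/(2+\lambda)$. If $\lambda D\ge1$, every $\phi=(b,f)$ satisfies $b^2\le2\|\phi\|^2+2\|f\|^2\le C\|\phi\|_A^2$, so $\langle\mathbf 1,A^{-1}\mathbf 1\rangle\le C$. Consequently,

$$\|\xi\|\ge c\min(\lambda,1),\qquad\|\xi\|_A^2\le\lambda,\qquad\|\xi\|_A\le C\lambda\ \text{ if }\lambda D\ge1.\tag{14}$$

In particular, $\xi(x)^2\le N\lambda\le2$.

*The trade-off.* Put $F(D):=\min\{D/n,\ (D/n^3)^{1/4}\}$. For every $\lambda$,

$$V^2\ge cwF(D),\qquad V^2\ge c\min\{D/n,\ (Dn)^{-1/2}\}.\tag{15}$$

If $\lambda D\le1$, both bounds follow from $w\ge1/2$. If $\lambda>1$, both follow from $V\ge c$. Otherwise $\lambda\ge1/(2wD)$, so $V^2\ge c(x+y)$ with $x=w^2D/n$ and $y=(wD)^{-2}$. The inequalities $x+y\ge x^{3/4}y^{1/4}$ and $x+y\ge\sqrt{xy}$ then give (15).

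Finally, fix a power of two $\sigma_0\asymp n^{-\nu_0/s}$ and put $D_0:=\sigma_0^{-d}$. The definition of $\nu_0$ gives $F(D_0)\asymp n^{-2\nu_0}$. The width $\sigma_0$ is in the list for large $n$, since $\nu_0d/s<2d/(4s+d)$.

### Step 2. Expanding the fit

We use a resolvent expansion of the kind standard in kernel ridge regression (Caponnetto & De Vito, 2007). The solution of (1) satisfies

$$g:=\widehat r-1=(\widehat T+\lambda)^{-1}(\Delta-\lambda\mathbf 1).$$

Write

$$g=tA^{-1}\mu+\zeta-\xi+e,\qquad\zeta:=A^{-1}(\Delta-\mathrm E\Delta).\tag{16}$$

Each observation has second-moment operator at most $4T$. Markov's inequality therefore gives

$$\|\zeta\|_A^2\prec N/n,\qquad\|\zeta\|^2\prec V^2,\qquad\int\delta\zeta\prec\sqrt{\Gamma/n},\qquad\|\zeta\|_4^4\prec V^2.\tag{17}$$

For the last bound, note that $\zeta(x)$ is a sum of independent centered terms bounded by $CN/n$, with total variance at most $CN/n=o(1)$. Hence $\mathrm E\zeta(x)^4\le\mathrm E\zeta(x)^2$ for large $n$.

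Let $E:=A^{-1/2}(\widehat T-T)A^{-1/2}$. Apply Proposition 1 with $U=2N/n$ and $W=(2N/n)TA^{-1}$. Since $\operatorname{tr}T\le2$ and $\|T\|\ge1$, we have $\operatorname{tr}W/\|W\|\le2(n+1)$. Thus $\|E\|^2\prec N/n\prec n^{\kappa-1}$.

Now $A^{1/2}e=-(I+E)^{-1}EA^{1/2}(g-e)$. By (10), (14), and (17),

$$\|e\|_A^2\prec\frac Nn\Big(\Gamma+\lambda+\frac Nn\Big)\prec n^{\kappa-1}(\Gamma+V^2)+\frac1n.\tag{18}$$

### Step 3. Proof of (a)

Take $\sigma=\sigma_0$. Lemma 1 and (13) give $\Gamma\ge cwn^{-2\nu}$.

If $s\ge d$, take the smallest $\lambda$ in the list. If $s<d$, take $\lambda\asymp(D_0n)^{-1/4}$, so that $\lambda D_0\to\infty$ and $w\asymp n^{1/4}D_0^{-3/4}$. In both cases (14) gives

$$V^2+\|\xi\|_A^2\le Cwn^{-2\nu_0}\le Cn^{-2(\nu_0-\nu)}\Gamma.$$

By (16)–(18), both $\|g-A^{-1}\mu\|^2$ and $\int\delta(g-A^{-1}\mu)$ are $\prec n^{-c}\Gamma$. Also $\int\delta A^{-1}\mu=\Gamma$ and $\|A^{-1}\mu\|^2\le\Gamma$. With probability tending to one, therefore, $\|g\|^2\le2\Gamma$ and

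$$\int\delta g-\tfrac12\|g\|^2=\tfrac12\big(\|\delta\|^2-\|g-\delta\|^2\big)\ge\Gamma/3.$$

Replacing $g$ by $[g]$ cannot decrease this expression, because $|\delta|\le1$. The resulting expression is the conditional mean of $S_m$, and the conditional variance is at most $C\Gamma/n$. Since $V^2\ge1/n$, we have $n\Gamma\ge n^c$. Hence $S^*\ge\Gamma/4\ge5ML/n$ with probability tending to one.

### Step 4. Candidates with negative scores

**Lemma 2.** *In setting (II), fix $\eta>0$ and suppose that*

$$\varrho\le n^{-\eta},\qquad\Gamma+\Big|\int\delta\xi\Big|\le n^{-\eta}V^2.\tag{19}$$

*If $V^2\ge n^{-1+\eta}$, then $S_m\le-n^{-1+\eta/2}$ with probability at least $1-n^{-c}$, with or without clipping.*

*Proof.* Let $g_1:=\zeta-\xi$. Regard $\zeta$ as a random element of $L_2(u)$ with covariance $\Sigma$. Then $\|\Sigma\|\le C/n$, and each independent summand of $\zeta$ has squared norm at most $CN/n^2\le C/n$. Expanding the square gives

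$$\operatorname{Var}\int g_1^2u\le\frac Cn\Big(\int\xi^2u+\operatorname{tr}\Sigma\Big)=\frac Cn\,\mathrm E\int g_1^2u.$$

Each observation has density at least $u/4$, so the covariance of its feature $\Phi_x$ is at least $\frac14(T-T\mathbf 1\otimes T\mathbf 1)$. Hence $\operatorname{tr}\Sigma\ge c(\tau-1)/n$. By (12), $\mathrm E\int g_1^2u\ge cV^2$. Chebyshev's inequality shows that $\|g_1\|^2\ge cV^2$ except with probability $O(n^{-\eta})$.

By (17) and $\xi^2\le2$, we have $\|g_1\|^2+\|g_1\|_4^4\prec V^2$. The Cauchy–Schwarz inequality gives

$$\|g_1\|^4\le\|[g_1]\|^2\big(\|g_1\|^2+\|g_1\|_4^4\big),$$

so $V\prec\|[g_1]\|$. By (18) and (19), $\|g-g_1\|_A\prec n^{-c}V$. Since clipping is 1-Lipschitz,

$$V\prec\|[g]\|\le\|g\|\prec V.\tag{20}$$

We now bound the linear part of (3). We have

$$\Big|\int\delta g\Big|\le\Big|\int\delta\xi\Big|+\Big|\int\delta\zeta\Big|+\sqrt\Gamma\,\|g-g_1\|_A\prec n^{-c}V^2,$$

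and clipping changes $\int\delta g$ by at most $\varrho\|g\|^2/4$. These bounds control the conditional mean of the linear part. Its conditional standard deviation is at most $C\|g\|/\sqrt n$. The linear part is therefore $\prec n^{-c}V^2$.

The quadratic part subtracted in (3) is at least half the average of $[g]^2$ over $\mathcal X'_m$. This average has conditional mean at least $\|[g]\|^2/2$ and conditional variance at most $C\|[g]\|^2/n$. By (20) and Chebyshev's inequality, for any fixed $\epsilon>0$ we get $S_m\le-n^{-\epsilon}V^2$ with probability at least $1-n^{-c}$. Take $\epsilon=\eta/2$. □

### Step 5. Constructing the alternative

Choose $\eta_1>0$ with $\nu_0+\eta_1<\nu$ and $\eta_1/d<\nu_0/s$, and put $\varrho:=n^{-\nu_0-\eta_1}$. Call a width *wide* if $\sigma\ge n^{\eta_1/d}\sigma_0$, and *narrow* otherwise. The width $1$ is wide for large $n$.

Fix an integer $k>3d/\eta_1$. Let $\psi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $|\psi|\le1$, and orthogonal to all polynomials of degree less than $k$. A multiple of a $k$-th partial derivative of a bump function will do.

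On each of the $D_0$ cells of side $\sigma_0$, let $\delta$ be $\varrho$ times a rescaled copy of $\psi$. Then $\|\delta\|=\varrho\|\psi\|\ge n^{-\nu}$ for large $n$. The Sobolev seminorm of order $s$ is at most $C\varrho\sigma_0^{-s}=o(1)$. For integer orders this follows from the disjoint supports, and for other orders from Hölder's inequality. So the pair lies in $\mathcal U_s$.

We verify (19) for every candidate and all sufficiently small $\eta$.

*Wide candidates.* Here $\mathrm{MMD}_K\le n^{-3}$. For box kernels it is zero, and for Gaussian kernels we apply (11) with $h=\sigma_0$. Now use (13), $\|\xi\|_{\mathcal G}\le1$, and $V^2\ge1/n$.

*Narrow candidates.* Here $F(D)\ge n^{-\eta_1}F(D_0)$. By (13) and (15),

$$\Gamma\le Cw\varrho^2\le Cn^{-\eta_1}V^2.$$

If $\lambda D\le1$, then $|\int\delta\xi|\le\varrho V\le C\sqrt w\,\varrho V$. If $1/D<\lambda\le1$, then $|\int\delta\xi|\le\sqrt\Gamma\|\xi\|_A\le C\sqrt\Gamma\,V$ by (14). If $\lambda>1$, then $|\int\delta\xi|\le\varrho V\le C\varrho V^2$. In each case the bound is at most $Cn^{-\eta_1/2}V^2$.

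### Step 6. Proof of (b)

*(i)* First take $\sigma=1$ and the smallest $\lambda$. By (13), (14), and (16)–(18), $\|g\|_A^2\prec1/n$. The linear part of (3) has conditional mean at most $\sqrt\Gamma\|g\|_A+\varrho\|g\|^2$ in absolute value, and conditional variance at most $C\|g\|^2/n$. The quadratic part has conditional mean at most $\|g\|^2$. So this candidate has $S\prec1/n$.

Now let $\sigma<n^{-\eta'}$. Since $n^{d\eta'}<D\le n^\kappa$, (15) gives $V^2\ge n^{-1+\eta}$ in every fold, for small $\eta$. By Lemma 2, all such candidates have $S\le-n^{-1+\eta/2}$ with probability tending to one, and none is selected. This holds uniformly over fixed permutations of the sample.

*(ii)* For the unpermuted sample, $V$ is the same in every fold. Fix a small $\eta$. By Lemma 2, we may disregard the candidates with $V^2\ge n^{-1+\eta}$. The others are wide, by (15). They satisfy $\|g\|^2\prec n^{-1+\eta}$ and $|\int\delta g|\le n^{-3}\|g\|_{\mathcal G}\le Cn^{-2}$.

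Couple each $x_i$ maximally with a uniform point $\tilde x_i$, independently over $i$. Then, for any $\phi$,

$$\mathrm E\{\phi(x_i)-\phi(\tilde x_i)\}^2\le2\int\phi^2|\delta|\le2\varrho\|\phi\|^2.$$

Let $\widetilde S_m$ be the score of the same fit with each hold-out point $x_i$ replaced by $\tilde x_i$. For the remaining candidates,

$$S_m-\widetilde S_m\prec n^{-2}+\varrho\|g\|^2+\sqrt{\varrho/n}\,\|g\|\prec n^{-1-c}.$$

The hold-out points in $\widetilde S_m$ are i.i.d. and independent of the fit, so (6) holds for $\widetilde S_m$. Jensen's inequality, Markov's inequality, and a union bound show that the power is at most $|\Theta|e^{-L+o(1)}+o(1)=\alpha+o(1)$.

*(iii)* Let $p$ be the permutation p-value, with ties counted as in Section 3.1. Let $p^\circ$ be the p-value obtained when cross-validation is restricted to $\sigma\ge\sigma_0$. The restricted statistic depends only on the cells of side $\sigma_0$ that contain the observations. These cells are i.i.d. uniform under our alternative, so $\mathrm{Prob}(p^\circ\le x)\le x$.

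By the uniform version of (i), for each permutation the two statistics differ with probability at most some $\epsilon_n\to0$. By Markov's inequality, $p^\circ\le p+\sqrt{\epsilon_n}$ except with probability $\epsilon_n+\sqrt{\epsilon_n}$. Hence $\mathrm{Prob}(p\le\alpha)\le\alpha+o(1)$.

Finally, if only the smallest $\lambda$ is listed, then $\lambda D\le1$ for every candidate when $n$ is large. The whole proof then applies with $F(D)=D/n$, $\nu_0=s/(2s+d)$, and the first choice of $\lambda$ in Step 3. □
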